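# Flow Algorithms That Start Breadth-First and Keep Their Labels Are PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadeh showed that the classical minimum cost flow algorithms make the same augmentations, up to ties, when costs are non-negative. He remarked that discarding all labels between tied augmentations seems wasteful. We study maximum flow methods that keep a label until it becomes invalid and then replace it whenever possible. The Boykov–Kolmogorov algorithm is such a method. Assuming that the first search is breadth-first, we prove two results that hold **for every way of making all later choices**:

- There are sparse networks with $n$ nodes and maximum flow value $v$ on which every run makes at least $2^{\Omega(n)}$ augmentations, and at least $v^{1-\varepsilon}$, for any fixed $\varepsilon>0$.
- It is PSPACE-hard to decide whether the flow returned uses a given arc, even on networks where all runs give the same answer.

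Both results carry over to Big-M Simplex and Dual Simplex when these start from the breadth-first tree and break ties at the tail of the leaving arc. The restriction on labels is sharp: changing one valid label per augmentation permits a polynomial bound.

## INTRODUCTION

Many network problems have a large number of paths of equal cost. Zadeh [10] showed that, with non-negative costs, Big-M Simplex, Out-of-Kilter, Dual Simplex and Lemke's algorithm all send flow along successive shortest paths, so that their augmentations differ only through ties. He left open how ties are best handled. In particular, he observed that the textbook labeling method starts afresh after every augmentation, whereas Simplex keeps most of its tree.

In this paper we ask how far the reuse of labels can be pushed. We take all costs to be zero, so that all paths tie. A *conservative labeling method* maintains disjoint trees of residual arcs, $S$ directed out of $s$ and $T$ directed into $t$. The label of a node is the arc joining it to its parent. The method repeats the following steps until the flow is maximum.

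1. Attach unlabeled nodes to the trees until a residual arc from $S$ to $T$ is found.
2. Send as much flow as possible along the resulting $s$-$t$ path. A node whose label is saturated becomes an *orphan*.
3. Give each orphan a new label that reconnects it to the root of its tree, if there is one. Otherwise remove it from the tree and make its children orphans.

A run has a *breadth-first start* if, before the first augmentation, nodes are scanned from a first-in first-out queue that initially holds $t$, and possibly $s$. All later choices are free. They may be randomized or made with unlimited computation. (For a method that searches from $s$ alone, reverse our networks.)

We show that no rule for making these choices is efficient. Theorem 1 gives networks on which even the shortest run with a breadth-first start is exponentially long. Theorem 2, the main result, shows that all such runs can be forced to carry out a given polynomial-space computation and to leave its answer in the final flow. Theorem 3 shows that one additional label change per augmentation removes the obstacle.

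Steps 1–3 are the algorithm of Boykov and Kolmogorov [1], which is widely used in computer vision. Its published bounds, including the recent improvements in [7], rest on the fact that there are at most $v$ augmentations. We know of no published superpolynomial lower bound for it. Theorem 1 shows that the exponent of $v$ cannot be reduced, however orphans are re-attached. In contrast, repeating the breadth-first search from scratch needs only $O(nm)$ augmentations on a network with $m$ arcs [3]. The tree-based methods of [5] and [6] are also polynomial, but they are not conservative. Our networks are not grids, and we make no claim about grids.

The closest hardness results concern particular pivot rules. Disser and Skutella [2] proved that it is NP-hard to decide whether successive shortest paths, or network simplex with Dantzig's rule, ever uses a given arc. Fearnley and Savani [4] proved PSPACE-completeness for Dantzig's rule on general linear programs. Hardness for all rules at once is familiar from local search for PLS-complete problems [8]. Here it occurs for maximum flow.

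Wrapping a network in a layer that runs it several times goes back to Zadeh [9], and the plan of coupling a clock to an iterated circuit is that of [4]. Those constructions use costs to steer the algorithm. With no costs available, we must arrange that each orphan has only one possible label, or that its choice does not matter.

## Links and Pointers

A *link* between $u$ and $w$ has residual capacities $r(u,w)$ and $r(w,u)$. Their sum, the *size* of the link, is unchanged by augmentations. Initially a link is just a pair of opposite arcs with these capacities and zero flow. The arc $(u,w)$ is *residual* if $r(u,w)>0$. We say that $u$ *holds* the link if $r(u,w)$ equals its size.

All changes of interest will occur in $T$, where we call the label of $u$ its *pointer*. A node is a *descendant* of $u$ if its pointers lead through $u$. A residual arc $(u,w)$ is *eligible* if $w$ is not a descendant of $u$. When there is a single orphan and all its neighbors are in $T$, step 3 gives it an eligible arc if it has one.

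**Observation 1:** While $u$ points to $w$, the arc $(w,u)$ is not eligible. When the pointer of $u$ is saturated, $w$ holds the link.

We use this observation throughout without comment.

## Machines

We first describe networks that can be run repeatedly by supplying flow at a few nodes.

Consider a network with integer capacities, a *ground* node, and some nodes called *hubs*. The ground never has a pointer. A hub is *open* if it has no pointer, and initially all hubs are open. Every other node has a pointer, and the pointers form a forest.

A *script* is a list of *calls* $(h_1,a_1),\dots,(h_L,a_L)$, where the $a_j$ are positive integers and every hub appears exactly twice. At its first call a hub *closes* by taking any eligible arc as its pointer. In call $j$, $a_j$ units are sent from $h_j$ along the pointers to an open hub or the ground. Each augmentation is as large as the pointers and the unsent amount allow. An orphan takes any eligible arc. A *cycle* is one execution of the script.

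**Definition:** The network and script form a *machine* if the following hold over any number of consecutive cycles and for all choices of eligible arcs.

- **(M1)** The last augmentation of a first call saturates no pointer. Every other augmentation saturates exactly one.
- **(M2)** The last augmentation of the second call of $h$ saturates the pointer of $h$ and leaves no residual arc out of $h$. The hub is then open. Between the end of its first call and this moment, $h$ is never an orphan.
- **(M3)** Every other orphan, and every closing hub, has an eligible arc.
- **(M4)** Initially, each link carrying no pointer is held by one of its ends, and each residual arc at the ground is a pointer into it. The other nodes have integer *heights* $\delta$ such that, for every initial residual arc $(u,w)$ between them, $\delta(w)=\delta(u)-1$ if the arc is a pointer, and $\delta(w)\ge\delta(u)$ otherwise.

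The *volume* of the machine is $V=\sum a_j$. Note that $V\ge L\ge2$.

For example, let $M_0$ have two hubs $h,h'$ of equal height, joined by a link of size 2 held by $h$. With the script $(h,1),(h,1),(h',1),(h',1)$, this is a machine making four augmentations per cycle.

Write $\mathrm{out}(h)$ for the total residual capacity of the machine's arcs out of $h$. Flow passing through $h$ leaves it unchanged, flow ending at $h$ raises it, and the calls of $h$ lower it. Hence (M2) gives the following.

**Observation 2:** If $h$ has calls $i<j$, then $\mathrm{out}(h)=a_i+a_j$ when $h$ closes, and $\mathrm{out}(h)\le a_i+a_j$ while $h$ is open.

To *double* a machine is to multiply all capacities and amounts by 2. The result is a machine in which every augmentation is even.

## Driving a Machine

A labeling method cannot be told to open or close a hub. We now bring these events about by saturations.

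Let $M$ be a doubled machine. A *bank* consists of new nodes $z_1,\dots,z_L$, called *relays*, with $z_j$ joined to $h_j$ by a link of size $c_j$. For a hub with calls $i<j$ we set

$$c_i=a_i+3,\qquad c_j=a_i+a_j+4 .$$

A bank is *idle* if each relay holds its link. Attach one or more idle banks to $M$, and give each hub $h$ a pointer to the ground of capacity $a_i+a_j+5-\mathrm{out}(h)$. The hubs now behave like all other nodes. We still call a hub open when its pointer is not an arc of $M$. A relay without a pointer absorbs flow, as the ground does.

A *turn* of an idle bank has two stages.

- *Priming.* For each $j$, $z_j$ takes the pointer $(z_j,h_j)$ and sends 2 units.
- *Firing.* For $j=1,\dots,L$ in order, $z_j$ sends $c_j-2$ more units and loses its pointer.

**Lemma 1:** Suppose consecutive turns use different banks. Then, for all choices of eligible arcs:

(a) During each turn $M$ performs one cycle, with some augmentations split in two. Every orphan in $M$ has an eligible arc.

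(b) The last augmentation of a priming saturates no pointer. The last augmentation of firing $j$ saturates only $(z_j,h_j)$. Every other augmentation saturates exactly one pointer, which belongs to a node of $M$.

(c) At the end of a turn all other banks are idle.

**Proof:** An *exit* of an open hub is a residual arc to the ground or to a relay without a pointer. Any other residual arc to a relay leads to a child. Let $h$ be open with calls $i<j$, and let $\pi\le2$ be the number of primings it will receive before it next closes. We maintain the following invariant, which holds initially.

> The exits of $h$ have total capacity $a_i+a_j-\mathrm{out}(h)+1+2\pi$. Either $h$ has a single exit, which is its pointer, or $h$ is *fresh*: it has two exits, its pointer is an exit of capacity 1, and $\mathrm{out}(h)=0$.

By Observation 2 the total is at least 1. A path that leaves $M$ by an exit does not return, so eligibility among the arcs of $M$ is the same as in $M$ alone.

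*Flow reaching an open hub.* Suppose a priming or an augmentation of $M$ brings an even amount to $h$. The formula for the total is preserved, so the last exit is not saturated. If $h$ is fresh, the first unit saturates its pointer and no other. Its only eligible arc is then the second exit, since any other residual arc leads to a child. The rest of the amount follows that exit.

*Firing $i$.* By induction $M$ is about to perform call $i$, so $h$ has one exit, of capacity 1. The first of the $a_i+1$ units saturates it. Both $z_i$ and $z_j$ are children of $h$, so throughout this firing its eligible arcs are those it has in $M$. The remaining $a_i$ units perform call $i$. By (M1), the last augmentation saturates only $(z_i,h)$.

*Firing $j$.* The hub now holds the link to $z_i$, but by (M2) it is not an orphan until call $j$ ends. The first $a_j$ units of firing $j$ perform that call. The only eligible arc of $h$ is then $(h,z_i)$. The remaining $c_j-2-a_j=c_i-1$ units follow it and saturate only $(z_j,h)$. Now $h$ is fresh, and its exits have total capacity $1+c_j=a_i+a_j+5$, as required.

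This proves (a) and (b). Every hub exhausts its old exits when it closes, which gives (c). ⊠

## Ladders

We next make the banks part of a larger machine, whose script has a length independent of $L$. Put

$$C_i=\sum_{j\le i}(c_j-1),\qquad 0\le i\le L .$$

If $V$ is the volume of $M$ before doubling, then

$$C_L\le 4V+\tfrac52L. \tag{1}$$

A *ladder* consists of a bank and the further nodes in Figure 1. Its six hubs are $x_0,x_{L+1},x_*,y_0,y_{L+1},y_*$.

```
x_0 --- x_1 --- ... --- x_L --- x_{L+1}    x_1,...,x_L also linked to x_*
         |               |
        z_1     ...     z_L                z_j also linked to h_j
         |               |
y_0 --- y_1 --- ... --- y_L --- y_{L+1}    y_1,...,y_L also linked to y_*
```

Figure 1: A ladder.

The sizes of the links are as follows.

| Links | Size |
|---|---|
| $x_ix_{i+1}$ and $y_iy_{i+1}$, $\ 0\le i\le L$ | $4L+2+C_i$ |
| $x_jz_j$ and $y_jz_j$, $\ 1\le j\le L$ | $c_j+2$ |
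| $x_jx_*$ and $y_jy_*$, $\ 1\le j\le L$ | $c_j+3$ |

The ladder is *at rest* if its hubs are open and:

- $x_i$ holds $x_ix_{i+1}$, $y_{i+1}$ holds $y_iy_{i+1}$, and $x_*$ holds all its links;
- the pointers are $x_j\to z_j\to y_j\to y_*$, with

$$r(x_j,z_j)=3,\qquad r(z_j,y_j)=r(y_j,y_*)=1+r(h_j,z_j). \tag{2}$$

By (2), a ladder at rest absorbs all flow returned to its relays without saturating a pointer. When its bank is idle, a turn is produced by six calls.

| Call | Hub | Amount | Comment |
|---|---|---|---|
| 1 | $y_{L+1}$ | $4L+1$ | The $y_j$ turn toward $y_0$. |
| 2 | $x_0$ | $3L+1$ | The relays are primed. |
| 3 | $x_*$ | $C_L+4L-1$ | $x_*$ gives up all links but one. |
| 4 | $x_*$ | $1$ | It gives up the last one. |
| 5 | $x_0$ | $L+1$ | The $x_j$ turn to $x_*$. |
| 6 | $y_{L+1}$ | $C_L+1$ | The relays fire in order. |

**Lemma 2:** Let $M$ be a machine with $L$ calls and volume $V$, and let $p\ge2$. There is a machine $M'$ with $12p$ calls and volume at most $54pV$, each cycle of which makes the doubled $M$ perform exactly $2p$ cycles. It has $O(pL)$ additional nodes and links.

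**Proof:** Double $M$. Attach $p$ ladders at rest with idle banks, and point the old hubs to the ground as in Lemma 1. The hubs of $M'$ are those of the ladders. We follow the six calls on one ladder. Except in call 3, each arc said to be taken is the only eligible one.

*Call 1.* The hub takes $(y_{L+1},y_L)$. For $j=L,\dots,1$, one unit saturates $(y_j,y_*)$, and $y_j$ takes $(y_j,y_{j-1})$. The last $3L+1$ units go to $y_0$. In all, $(y_{i+1},y_i)$ carries $i+3L+1$ units.

*Call 2.* The hub takes $(x_0,x_1)$. For $j=1,\dots,L$, one unit travels
$$x_0\to\dots\to x_j\to z_j\to y_j\to\dots\to y_0$$
and saturates $(z_j,y_j)$. Then $z_j$ takes $(z_j,h_j)$. Two more units prime $z_j$ and saturate $(x_j,z_j)$, after which $x_j$ takes $(x_j,x_{j+1})$. The last unit of the call goes to $x_{L+1}$.

In this call $(x_i,x_{i+1})$ carries $3(L-i)+1$ units and $(y_{i+1},y_i)$ carries $L-i$. Therefore

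$$r(y_{i+1},y_i)=1+C_i. \tag{3}$$

*Calls 3 and 4.* The links of $x_*$ have total size $C_L+4L$. The hub saturates them in any order, with the flow going to $x_{L+1}$. Call 3 ends one unit short on the last link, and call 4 saturates it. Whatever the order, $(x_i,x_{i+1})$ carries $C_i+4i$ units, leaving $r(x_i,x_{i+1})=L+1-i$.

*Call 5.* Single units saturate $(x_i,x_{i+1})$ for $i=L,\dots,0$. Each $x_i$ with $i\ge1$ takes $(x_i,x_*)$ and passes the next unit along it. Finally $x_0$ opens.

*Call 6.* By (3), the first unit saturates $(y_1,y_0)$. For $j=1,\dots,L$, the orphan $y_j$ takes $(y_j,z_j)$, and the next $c_j-2$ units fire $z_j$. The relay takes $(z_j,x_j)$. One more unit goes through $z_j$ and $x_j$ to $x_*$, and by (3) it saturates $(y_{j+1},y_j)$. Finally $y_{L+1}$ opens.

From the moment that extra unit has passed through $z_j$, we have $r(y_j,z_j)=3$ and $r(z_j,x_j)=r(x_j,x_*)=1+r(h_j,z_j)$. So every exit of an old hub into a ladder leads to an open hub of that ladder, along pointers that the returning flow cannot saturate. Lemma 1 therefore applies throughout. After call 6 the ladder is at rest with the letters $x$ and $y$ interchanged.

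The script of $M'$ gives the $p$ ladders a turn each, and then a second turn each with $x$ and $y$ interchanged. Every hub is called twice. By Lemma 1(c), every bank is idle when its turn begins. The description above and Lemma 1 verify (M1)–(M3). By (1), the amounts in a turn sum to $12L+4+2C_L\le27V$.

For (M4), shift the old heights so that their minimum is 2. Give height 0 to $x_0,x_*,y_*,y_{L+1}$. For $1\le j\le L$, give heights 1, 2 and 3 to $y_j$, $z_j$ and $x_j$. Give height 3 to $y_0$ and $x_{L+1}$. Apart from reversed pointers, the new residual arcs that are not pointers are $(x_i,x_{i+1})$, $(y_{i+1},y_i)$, $(x_*,x_j)$ and $(z_j,h_j)$. None of them descends. ⊠

## The Breadth-First Start

**Lemma 3:** Let $M$ be a machine of volume $V$. There is a network with maximum flow value $v\le7V$ on which every conservative run with a breadth-first start makes the doubled $M$ perform exactly one cycle. Every augmentation saturates exactly one pointer, and every orphan before the last augmentation has an eligible arc. The number of additional nodes and links is linear in $L$ plus the range of the heights.

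**Proof:** Double $M$ and shift its heights so that their minimum is $L$. Attach one bank, in the state that follows the first priming stage of Lemma 1. Thus $z_j$ points to $h_j$ with $r(z_j,h_j)=c_j-2$, and each hub points to the ground with capacity $a_i+a_j+1-\mathrm{out}(h)$. Put $\delta(z_j)=\delta(h_j)+1$.

Add a path of pointers $y_{L+1}\to\dots\to y_0=t$, with capacities (3) and heights $\delta(y_i)=i$. Let $\Delta$ be the greatest height so far. Then add the following arcs, of infinite capacity:

- a path of pointers $t_\Delta\to\dots\to t_0=t$, where $\delta(t_i)=i$;
- the arcs $(y_j,z_j)$ and $(z_j,t_{\delta(z_j)})$ for $1\le j\le L$;
- a *source path* of $2\Delta$ arcs from $s$ to $y_{L+1}$.

Delete the ground, redirecting each pointer from a node $u$ into it to $t_{\delta(u)-1}$. Put $v=1+C_L$. This is at most $7V$ by (1), and "infinite" may be read as $v+1$.

Off the source path, every node other than $t$ has exactly one descending residual arc. This is its pointer, and it descends by 1. So heights are distances to $t$, and breadth-first search from $t$ assigns precisely these pointers. The distance from $s$ to $t$ is $2\Delta+L+1$. Hence the trees cannot meet until all nodes of depth at most $\Delta$ have been scanned. They meet on the source path, at which time all nodes are labeled.

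No arc of the source path is ever saturated, so every augmentation follows the pointers from $y_{L+1}$. The run now proceeds as in call 6, except that a fired relay takes $(z_j,t_{\delta(z_j)})$. By Lemma 1, $M$ performs one cycle. The last augmentation saturates $(y_{L+1},y_L)$, which is a cut of capacity $v$. ⊠

**Remark:** Implementations of [1] may also replace a parent during a scan, when this shortens the tree (see [7]). That never happens here. In the first search no arc offers a shortcut. After it, only interior nodes of the source path remain to be scanned until the flow is maximum. The next two theorems therefore cover this heuristic too.

**Theorem 1:** For every $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large networks, with $n$ nodes, $O(n)$ arcs and integer capacities of $O(n)$ bits, on which every conservative run with a breadth-first start makes at least
$$\max\{2^{\gamma n},\,v^{1-\varepsilon}\}$$
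augmentations. Here $v$ is the maximum flow value.

**Proof:** Fix $p\ge2$ with $2p>(54p)^{1-\varepsilon}$. Apply Lemma 2 to $M_0$ a total of $k$ times, and then apply Lemma 3. Each application of Lemma 2 adds $O(p^2)$ nodes and links and widens the range of heights by at most 3. It doubles the old capacities and creates none larger than the new volume. So the network has $\Theta(k)$ nodes and arcs, and its capacities have $O(k)$ bits.

Every run makes a multiple of $M_0$ perform $(2p)^k$ cycles, so it contains at least $4(2p)^k$ augmentations. On the other hand $v\le28(54p)^k$. The theorem follows for large $k$. ⊠

## Simulating a Circuit

Lemmas 2 and 3 run any machine for exponentially many cycles. We now build a machine that computes.

Let $G$ be a directed graph without loops or isolated vertices. Its vertices are called *gates*, and its edges carry values 0 or 1. To *update* a gate is to give all its outgoing edges the NOR of the values on its incoming edges.

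We use one node for each gate and two nodes, called *latches*, for each edge. Let $D$ be the greatest number of latches on the edges at any one gate, and put $H=4D+8$. A latch of the edge $(g,g')$ is joined to both $g$ and $g'$ by links of size $2H$. The edge has value 1 if both its latches point to $g'$, and value 0 if both point to $g$. The *load* of a gate is 4 times the number of latches pointing to it.

The script is divided into *blocks*, each acting on one latch $w$ of an edge $(g,g')$. A block has six hubs of its own, each with a single link:

- $\alpha_w,\alpha,\alpha'$ are joined to $w,g,g'$ respectively by links of size $3H-4$;
- $\beta_w,\beta,\beta'$ are joined to $w,g,g'$ respectively by links of size $3H-3$.

The hubs are called in the order

$$\alpha_w,\ \alpha_w,\ \beta_w,\ \beta_w,\quad \alpha,\ \alpha,\ \beta,\quad \alpha',\ \alpha',\ \beta',\ \beta',\quad \beta .$$

The two amounts of a hub sum to the size of its link. In a *reset* block every first call has amount 2. A *test* block differs only in that the first call of $\beta$ has amount $H-6$.

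Between blocks the network is in *normal form*:

- Each latch points to one of its gates with residual capacity $2H-4$, and holds the link to the other.
- A gate of load $\ell$ points to its $\alpha$-type hub from the last block involving it, with residual capacity $H-1-\ell$. It holds the link to its $\beta$-type hub from that block. (Initially, "last" refers to the end of the script.)
- Every other hub holds its link.

The idea is that $w$ gives up both its links and then points along the one that comes back first. A load on $g$ gives $g$ a head start.

**Lemma 4:** Start a block in normal form, and let $\ell$ be the load of $g$, not counting $w$. In a test block assume $\ell\ne4$. Then (M1)–(M3) hold during the block, and it ends in normal form with the other latches unchanged. Afterwards $w$ points to $g$ if the block is a test and $\ell\ge8$. Otherwise it points to $g'$.

**Proof:** Let $\ell'$ be the load of $g'$, not counting $w$. Both $\ell$ and $\ell'$ are at most $H-12$. As before, each arc said to be taken is the only eligible one.

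*Calls of $\alpha_w$ and $\beta_w$.* The first $2H-4$ units saturate the pointer of $w$, which then takes the link to its other gate. That link is saturated by the last $H$ units from $\alpha_w$ and the first $H$ from $\beta_w$. Then $w$ takes the link to $\alpha_w$, and the remaining $2H-3$ units leave it with residual capacity $H-1$.

During the second call of $\alpha_w$, each of the two gates saturates its own pointer and takes the link to its old $\beta$-type hub. These events occur after odd amounts, so they coincide with no others. At the end, $g$ and $g'$ hold their links to $w$. Their pointers have residual capacities $2H-4-\ell$ and $2H-4-\ell'$.

*Calls of $\alpha$.* After $2H-4-\ell$ units, $g$ takes $(g,w)$. The other $H+\ell$ units reach $w$, which takes the link to $\beta_w$ after $H-1$ of them. Now $r(g,w)=H-\ell$. Until $w$ is next an orphan, its pointer has residual capacity

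$$r(g,w)+r(g',w)-4. \tag{4}$$

*First call of $\beta$.* In a test with $\ell\ge8$, the arc $(g,w)$ is saturated strictly before the call ends, and $g$ takes the link to $\alpha$. We call this the *early* case. In every other case $g$ still points to $w$, with $r(g,w)\ge6$.

*Calls of $\alpha'$ and $\beta'$.* In the same way $g'$ takes $(g',w)$, which has residual capacity $H-\ell'-2\ge10$ after the first call of $\beta'$. The second call saturates it, and $g'$ takes the link to $\alpha'$.

In the early case, (4) vanishes when $r(g',w)=4$. At that moment $g'$ is a child of $w$, so $w$ takes $(w,g)$ and passes the next 4 units to $g$. In the other cases (4) stays positive.

*Second call of $\beta$.* In the early case all the flow goes to $\alpha$. Otherwise (4) vanishes when $r(g,w)=4$. Now $g$ is a child of $w$, so $w$ takes $(w,g')$ and passes the next 4 units to $g'$. These saturate $(g,w)$, and $g$ takes the link to $\alpha$.

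In every case $w$ ends in normal form. The pointer of $g$ is left with residual capacity
$$(3H-4)-\bigl(3H-3-(H-\ell)\bigr)=H-1-\ell,$$
less 4 if $w$ points to $g$. The same calculation applies to $g'$, so normal form is restored. No two of the saturations above coincide, and none ends a first call. Each hub saturates its only link exactly at the end of its second call. ⊠

**Theorem 2:** Given a circuit for $F:\{0,1\}^q\to\{0,1\}^q$, one can construct in polynomial time a network with a marked link and the following property. Every conservative run with a breadth-first start ends with non-zero net flow on the marked link if the first bit of $F^{4^q}(0)$ is 1, and with zero net flow on it otherwise.

Consequently, for every conservative method with a breadth-first start, deciding whether the flow returned uses a given arc is PSPACE-hard. It is PSPACE-complete if the method is deterministic and uses polynomial space.

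**Proof:** Build a circuit of NOR gates that computes the complements of the bits of $F$, with output gates distinct from its $q$ input gates. Add an edge from the $i$-th output to the $i$-th input, and call the resulting graph $G$. By adding a dummy gate we may assume that the first input has an outgoing edge.

Suppose the edges leaving the inputs carry $\xi\in\{0,1\}^q$. Update the other gates in topological order, and then update the inputs. The edges leaving the inputs now carry $F(\xi)$.

The script performs these updates. To update $g$, it resets every latch of every outgoing edge and then tests each of them. After the resets, the load of $g$ is 8 times the number of incoming edges of value 1. If this number is zero, every test sees $\ell=0$, and all outgoing edges get value 1. Otherwise every test sees $\ell\ge8$, and they all get value 0. Thus Lemma 4 always applies, (M1)–(M3) hold, and one cycle applies $F$ once.

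For (M4), give the gates distinct consecutive heights, with the inputs lowest. Let each latch point initially to its lower gate, and have height one more than that gate. A hub to which a gate points has height one less than the gate. Every other hub has the height of its neighbor. No edge joins two inputs, so initially $\xi=0$.

Apply Lemma 2 with $p=2$ a total of $q$ times, and then apply Lemma 3. The network has polynomial size, and every run performs exactly $4^q$ cycles of the circuit machine. Mark the link between the first input and a latch of one of its outgoing edges. By the normal form, its residual capacities end at their initial values exactly when that edge ends with value 0.

Computing the first bit of $F^{4^q}(0)$ is PSPACE-hard. Indeed, let $F$ be the step function of a space-bounded Turing machine, with the initial configuration coded as 0, halting configurations fixed, and the first bit recording acceptance. Membership in PSPACE follows by simulating the method. ⊠

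**Comment:** The hardness concerns which maximum flow is returned. The flow value and a minimum cut can of course be found in polynomial time.

## Ties in Simplex and Dual Simplex

Give all arcs cost zero and require a flow of value $v$. Treat each link as one variable, whose bounds are the initial values of $-r(w,u)$ and $r(u,w)$. Start Dual Simplex from the breadth-first spanning tree into $t$. Start Big-M Simplex from the same tree, with the arc at $s$ replaced by the artificial arc $(s,t)$. By (M4) and the construction in Lemma 3, all non-basic links are at a bound.

Orient each leaving arc in the direction in which it is saturated. Call a rule for breaking ties *local* if it enters an arc with the same tail as the latest leaving arc, whenever such an arc is among those tied. One example is to scan the detached subtree from that tail and keep the first best arc found.

**Corollary 1:** On the networks of Theorems 1 and 2, with these starts and any local rule, Big-M Simplex (most negative) and Dual Simplex (most violated) make the augmentations of a conservative run. Hence Theorem 1 bounds their number of pivots, less one, and Theorem 2 holds for their final flows.

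**Proof:** Big-M Simplex must first enter the arc at $s$. From then on, as described in [10], both methods remove the first arc to be blocked on the tree path from $s$ to $t$. By Lemma 3 this arc is unique. Its removal separates the orphan and its descendants from the other nodes.

The candidates to enter are the residual arcs leaving that set, and they all tie. Those at the orphan are its eligible arcs, and one exists until the last augmentation. A local rule therefore enters one of them. Dual Simplex needs no pivot for the last augmentation, and any later pivots of Big-M Simplex are degenerate. ⊠

For comparison, Goldfarb and Hao [6] give a non-local rule with which primal simplex solves every maximum flow problem in at most $nm$ pivots.

## One Extra Change

The lower bounds depend on never giving up a valid label. The following use of the widest path argument of Edmonds and Karp [3] shows that this hypothesis cannot be weakened even by one label per augmentation.

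**Theorem 3:** Suppose that before each augmentation a method may also give one labeled node a new eligible pointer. Take any network with integer capacities and $v\ge1$, with $S=\{s\}$ and any initial tree $T$. There is a polynomial-time rule that finishes in $O(nm\log(v+1))$ augmentations, however the orphans are re-attached.

**Proof:** Keep $S=\{s\}$, and grow $T$ as far as possible in every search. Work in phases. At the start of a phase, choose a simple residual $s$-$t$ path $P$ of greatest bottleneck $b$. By flow decomposition, $b$ is at least $1/m$ of the flow still to be sent.

Before successive augmentations, point the interior nodes of $P$ to their successors on $P$, beginning next to $t$. When all have been treated, augment along $P$. End the phase as soon as a total of at least $b$ units has been sent in it.

Until then every arc of $P$ remains residual. So a treated node never becomes an orphan, the next node to be treated is labeled, and its successor is not its descendant. If $P$ is used, one of its arcs is saturated, so at least $b$ units have been sent in the phase. Each phase therefore has at most $n$ augmentations and multiplies the outstanding flow by at most $1-1/m$. ⊠
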